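\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\interval}[2]{\llbracket #1,#2 \rrbracket}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\draft}{\textsc{DraftGame}}
\newcommand{\rpath}{\textsc{ResourcePath}}
\newcommand{\tuple}{\textsc{FormulaTuple}}
\newcommand{\shuffle}{\textsc{BinaryShuffle}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\begin{document}

\title{The draft game with single-task agents: an $n^{t-1}$ algorithm and a matching conditional lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the draft game of Galliot, Oijid and S\'enizergues, two players alternately pick among $n$ agents, and the score is the difference between the optimal assignments of their teams to $t$ tasks. When every agent has at most one nonzero efficiency, those authors compute the optimal score in time $O(n^t)$. We lower this exponent by one, and show that lowering it further would beat exhaustive search for the satisfiability of general Boolean formulas. More precisely, for such agents and every fixed $t\geq 3$, the optimal score can be computed with $O(n^{t-1})$ arithmetic operations. An $O(n^{t-1-\varepsilon})$-time algorithm for a single $t\geq 3$ and some $\varepsilon>0$, even for integer efficiencies at most $n$, would decide the satisfiability of formulas with $v$ variables and size $m$ in time $2^{(1-\delta)v}m^{O(1)}$ for some $\delta>0$. The same reduction shows that this case of the game is {\sf XNLP}-hard parameterized by $t$, and {\sf NP}-hard when $t$ is unbounded and efficiencies are written in binary.
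\end{abstract}

\section{Introduction}

\textbf{The draft game.} The \emph{draft game}, or competitive assignment problem, was introduced by Galliot, Oijid and S\'enizergues~\cite{GOS} as a model of two teams recruiting from a common pool. There are $n$ agents, each with an efficiency for each of $t$ tasks. Alice and Bob pick agents alternately, then assign their own agents to the tasks as well as possible. Alice tries to maximize her lead, and Bob tries to minimize it.

The game is {\sf PSPACE}-complete even when every agent has at most two nonzero efficiencies~\cite{GOS}. The algorithms of~\cite{GOS} therefore concern agents with at most one nonzero efficiency, called \emph{OTPs} (one-trick ponies). For these, the optimal score is computed in time $O(n^t)$, and in linear time after sorting when $t=2$. No lower bound is given for OTPs, and the authors suspect that this case is too simple to support {\sf NP}-hardness reductions. One could thus hope for a running time whose exponent does not depend on $t$.

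The closest hardness results we know of are of two kinds. First, an OTP instance is a sum of $t$ very simple scoring games, one per task. Sums of simple games have been known to be hard since the work of Morris~\cite{Morris}, refined by Yedwab~\cite{Yedwab}, Moews~\cite{Moews} and Wolfe~\cite{Wolfe}. Those reductions use an unbounded number of summands and do not determine an exponent for a fixed number of them. Second, Goldberg, Hollender and Tyrovolas~\cite{GHT} study drafts in which each player maximizes a valuation of their own. They show that computing subgame perfect equilibria is {\sf PSPACE}-hard for two submodular valuations and {\sf NP}-hard for eleven assignment valuations. Our game is zero-sum, and its two players share one valuation.

\medskip

\textbf{Our contribution.} We show that the right exponent for OTPs is exactly $t-1$ for every $t\geq 3$, unless the satisfiability of Boolean formulas can be decided exponentially faster than by exhaustive search. Under this assumption, the linear-time algorithm for two tasks has no analogue even for three, and each further task costs a full factor of $n$.

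Exact exponents have traditionally been derived from the Strong Exponential Time Hypothesis, which concerns CNF formulas of bounded width. Subexponential algorithms for those formulas were announced in late 2026 (see~\cite{SH,countingETH}), and we do not use that hypothesis. We reduce from arbitrary formulas, following the approach of Abboud, Hansen, Vassilevska Williams and Williams~\cite{AHVW} and of Abboud and Bringmann~\cite{AB}. To our knowledge, no $2^{(1-\delta)v}m^{O(1)}$-time algorithm is known for formulas with $v$ variables and size $m$. Our lower bound also follows from the hardness of the $(t-1)$-Orthogonal Vectors problem.

The main step is to make Alice trace a monotone path in a $(t-1)$-dimensional grid while Bob acts as a referee. To reach the exact exponent, all tasks but one must serve as coordinates, and the last one is needed to give Bob waiting moves. The mechanism that keeps both players honest must therefore fit inside these same tasks.

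\medskip

\textbf{Overview of the results.} Section~\ref{section2} describes OTP play as a game on stacks, and introduces a path problem that expresses both word shuffling and formula satisfiability. Section~\ref{section3} reduces this problem to the draft game. This gives the conditional lower bound for every fixed $t\geq 3$ (Theorem~\ref{thm:exponent}). It also gives {\sf XNLP}-hardness parameterized by $t$ and, as a by-product, {\sf NP}-hardness for unbounded $t$ and binary efficiencies (Theorem~\ref{thm:xnlp}). Section~\ref{section4} gives the matching algorithm (Theorem~\ref{thm:algo}), and Section~\ref{section5} closes with two questions.

\section{Framework and first general results}\label{section2}

We write $\interval{a}{b}$ for the set of integers from $a$ to $b$, and $\N=\{0,1,\dots\}$. For $x\in\N^p$, let $|x|=x_1+\dots+x_p$. Inequalities and floors apply to vectors coordinatewise, and $\one=(1,\dots,1)$. Running times refer to the word RAM.

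\subsection{The draft game with OTPs}

Efficiencies are nonnegative integers, and all agents are OTPs. As in~\cite{GOS}, an unassigned task counts for zero. The \emph{value} of a team is therefore the sum, over all tasks, of the best efficiency in the team for that task. Alice picks first, and the \emph{score} is the final value of her team minus that of Bob's. Given the agents and an integer $s$, the problem \draft{} asks whether the score under optimal play is at least $s$.

The \emph{stack} of a task consists of the free (not yet picked) agents with a nonzero efficiency for it, sorted with the best on top. A stack is \emph{finished} if it is empty or if both players have picked from it. A move is \emph{regular} if it takes the top agent of an unfinished stack. The next lemma is essentially Lemmas~10 and~11 of~\cite{GOS}.

\begin{lemma}\label{lem:regular}
From any position reached by regular moves, the optimal score is unchanged if both players are restricted to regular moves and the game stops when all stacks are finished.
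\end{lemma}

\begin{proof}
We use the domination principle~\cite[Lemma~4]{GOS}: if one free agent is at least as efficient as another in every task, then picking the former is at least as good for the next player.

In a position reached by regular moves, a free agent of a finished stack can improve neither team. We may replace it with the zero agent without changing the score of any play. If some stack is unfinished, every free agent is then dominated by the top agent of an unfinished stack, so some regular move is optimal. Otherwise, the score is already decided. The lemma follows by backward induction.
\end{proof}

In particular, adding zero agents does not change the optimal score. From now on, all moves are regular. The first player to pick from a stack \emph{owns} it. An unfinished stack is \emph{open} if it has an owner, and \emph{new} otherwise. Two moves are possible in an open stack. The owner can \emph{push} it, which removes its top agent and changes neither team's value. The other player can \emph{close} it, which earns that player the efficiency of its top agent and finishes the stack.

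\subsection{A path problem}

An instance of \rpath{} consists of integers $p\geq 2$ and $C,L,W\geq 1$, and of vectors
\[
w_i(j)\in\interval{0}{W}^C \quad\text{and}\quad \theta(T)\in\interval{0}{pW}^C
\qquad (i\in\interval{1}{p},\ \ j,T\in\interval{0}{L}).
\]
We call the $C$ coordinates of these vectors \emph{resources}. A point $X\in\N^p$ with $|X|\leq L$ is \emph{valid} if
\[
w_1(X_1)+\dots+w_p(X_p)\geq\theta(|X|).
\]
A \emph{solution} is a sequence $X^0\leq X^1\leq\dots\leq X^L$ of valid points with $|X^T|=T$ for all $T$. The problem asks whether a solution exists.

As a first example, \shuffle{} asks whether a binary word $\omega$ can be obtained by interleaving $p$ given words $\omega_1,\dots,\omega_p$. We may assume that $p\geq 2$ and $|\omega|=\sum_i|\omega_i|\geq 1$.

\begin{lemma}\label{lem:shuffle}
\shuffle{} reduces in logarithmic space to \rpath{} with the same $p$, with $C=2$ and with $L=W=|\omega|$.
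\end{lemma}

\begin{proof}
Let $w_i(j)$ count the two letters in the prefix of $\omega_i$ of length $\min(j,|\omega_i|)$, and let $\theta(T)$ count them in the prefix of $\omega$ of length $T$. Adding the two inequalities of a valid point $X$ gives $\sum_i\min(X_i,|\omega_i|)\geq|X|$. Hence $X_i\leq|\omega_i|$ for all $i$, and both inequalities are equalities. The solutions are thus exactly the paths whose $T$-th step reads, in one of the words $\omega_i$, the $T$-th letter of $\omega$.
\end{proof}

\subsection{Formulas as paths}

A \emph{formula} is built from literals with the binary connectives $\wedge$ and $\vee$, and its \emph{size} $m$ is its number of leaves. In the problem \tuple{}, we are given a formula $\varphi$ whose variables are split into $p\geq 2$ blocks, and a list $V_i[0],\dots,V_i[N-1]$ of assignments for each block $i$. The question is whether some tuple $(V_1[k_1],\dots,V_p[k_p])$ satisfies $\varphi$. For $p=2$, this is the Formula-Pair problem of~\cite{AB}.

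Our reduction to \rpath{} adapts known ideas. Formulas are drawn in a grid and lists are swept along a diagonal, as in the lower bounds for the Fr\'echet distance~\cite{AB,Bringmann}. Choices are stored as offsets in periodic sequences, as in~\cite{vanBevern}.

A \emph{maze} is a rectangular array, with rows and columns numbered from $0$, whose cells are labelled with literals or with the constants true and false. Given an assignment, a \emph{walk} selects in each column a cell whose label is true, so that the rows selected in consecutive columns differ by at most $1$.

\begin{lemma}\label{lem:maze}
Given a formula $\varphi$ of size $m$, one can build in polynomial time a maze with rows $\interval{0}{\kappa}$ and columns $\interval{0}{\lambda-1}$, where $2\leq\kappa\leq\lambda-2$ and $\lambda=O(m^2)$, such that:
\begin{itemize}[noitemsep]
\item rows $0$ and $\kappa$ are labelled true, and all other cells of the first and last columns are labelled false;
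\item an assignment admits a walk that starts in row $0$ and ends in row $\kappa$ if and only if it satisfies $\varphi$.
\end{itemize}
\end{lemma}

\begin{proof}
Unspecified cells are false. We first build by induction an \emph{inner maze} with at most $2m-1$ rows, whose first and last columns are false outside row $0$, and which has a walk if and only if $\varphi$ is true. Call a column \emph{narrow} if it is true in row $0$ and false elsewhere.
\begin{itemize}[noitemsep]
\item For a literal, take a single cell with that label.
\item For a conjunction, put the two mazes side by side.
\item For a disjunction, pad the two mazes to the same length with narrow columns, and put one above the other with a false row between them. If the result has $\ell$ rows, add on each side $\ell$ all-true columns, then one narrow column.
\end{itemize}
In the last case, a walk must cross one of the two mazes entirely, and may choose either. Each connective adds $O(m)$ columns.

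Let $\ell$ now be the number of rows of the inner maze of $\varphi$, and let $\kappa=\ell+3$. Place the inner maze in rows $2$ to $\ell+1$. On its left, add two columns, the second of which is true in row $1$. On its right, add $\kappa$ columns that are true in rows $2$ to $\kappa$, then one more column. Finally, make rows $0$ and $\kappa$ true throughout.

A walk from row $0$ to row $\kappa$ must cross row $1$ in the second column and enter the inner maze. It must then traverse that maze, which lies between two false rows. Conversely, any walk of the inner maze extends to a walk from row $0$ to row $\kappa$.
\end{proof}

\begin{lemma}\label{lem:formula}
\tuple{} reduces in time $N(m+p)^{O(1)}$ to \rpath{} with the same $p$, with $W=1$, $C=O(m^2(m^2+p))$ and $L=O(pm^2(N+p))$.
\end{lemma}

\begin{proof}
By repeating fewer than $p$ entries in each list, assume that $N$ is coprime to $p$. Take the maze of Lemma~\ref{lem:maze}. For $\tau\in\interval{0}{\lambda N-1}$, \emph{checkpoint} $\tau$ is the time $T_\tau=\lambda pN+\kappa+p\tau$, and we set $L=T_{\lambda N-1}$. The \emph{round} of checkpoint $\tau$ is $\lfloor\tau/\lambda\rfloor$, and its \emph{column} is $c=\tau\bmod\lambda$. For a point $X$ with $|X|=T_\tau$, define
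\[
r_i=(X_i-c)\bmod\lambda,\qquad k_i=\lfloor(X_i-c)/\lambda\rfloor\bmod N.
\]
We impose nothing between checkpoints, and the following conditions at checkpoints:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $r_1+r_2=\kappa$, and $r_i=0$ for all $i\geq 3$;
\item the cell in row $r_1$ and column $c$ is true under $(V_1[k_1],\dots,V_p[k_p])$;
\item $r_1=0$ at the first checkpoint, and $r_1=\kappa$ at the last one.
\end{enumerate}

For a fixed column $c$, these conditions form $O(\lambda+p)$ disjunctions of statements that each depend on a single coordinate of $X$. Indeed, $r_1+r_2=\kappa$ says that ``$r_1\neq\sigma$ or $r_2=\kappa-\sigma$'' for every $\sigma\in\interval{0}{\lambda-1}$. Condition~(ii) says that ``$r_1\neq\sigma$ or the label of cell $(\sigma,c)$ is true'' for every row $\sigma$, and a label depends on at most one $k_i$. We use one resource per disjunction. Its entry in $w_i(j)$ is $1$ if $X_i=j$ makes one of its statements true, and $0$ otherwise. Its entry in $\theta$ is $1$ at the checkpoints where it applies, and $0$ at all other times. The announced bounds follow.

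Suppose that there is a solution. By~(i), at checkpoint $\tau$ we have $X_1+X_2\equiv 2\tau+\kappa$, and $X_i\equiv\tau$ for $i\geq 3$, modulo $\lambda$. From one checkpoint to the next, $X_1+X_2$ therefore grows by at least $2$, and every other coordinate by at least $1$. The total growth is $p$, so these bounds are attained. Hence each $X_i-\tau$ changes by at most $1$. Its remainder modulo $\lambda$ is $r_i$, which stays in $\interval{0}{\kappa}$, and $\kappa\leq\lambda-2$. So its quotient is a constant $o_i$, and $r_1$ changes by at most $1$.

It follows that $k_i\equiv o_i+\nu\pmod N$ throughout round $\nu$, and that $r_1$ describes a walk for the corresponding tuple during that round. Each round starts and ends in row $0$ or $\kappa$. As $\kappa\geq 2$, it starts in the row where the previous round ended. By~(iii), some round goes from row $0$ to row $\kappa$, and its tuple satisfies $\varphi$.

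Conversely, let $k_1^*,\dots,k_p^*$ be the indices of a satisfying tuple. Choose $\nu\in\interval{0}{N-1}$ with $p\nu\equiv\sum_i k_i^*\pmod N$. Let $o_i=(k_i^*-\nu)\bmod N$ for $i<p$, and $o_p=pN-\sum_{i<p}o_i$. Then $o\in\N^p$, and $o_i+\nu\equiv k_i^*\pmod N$ for all $i$. Let $\sigma_\tau$ equal $0$ before round $\nu$, follow a walk from row $0$ to row $\kappa$ for this tuple during round $\nu$, and equal $\kappa$ afterwards. The points
\[
\lambda o+\tau\one+(\sigma_\tau,\kappa-\sigma_\tau,0,\dots,0)
\]
are nondecreasing in $\tau$, have coordinate sum $T_\tau$, and satisfy (i)--(iii). Joining them by unit steps, starting from the origin, gives a solution.
\end{proof}

\section{Lower bounds for OTPs}\label{section3}

The $p$-Orthogonal Vectors problem asks, given $p$ lists of $N$ vectors of $\{0,1\}^d$, whether one can choose a vector in each list so that their coordinatewise product is zero.

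\begin{theorem}\label{thm:exponent}
Fix $t\geq 3$ and $0<\varepsilon\leq 1$. Suppose that \draft{} can be solved in time $O(n^{t-1-\varepsilon})$ on instances with $t$ tasks and $n$ OTPs whose efficiencies lie in $\interval{0}{n}$. Then:
\begin{itemize}[noitemsep]
\item the satisfiability of formulas with $v$ variables and size $m$ can be decided in time $2^{(1-\varepsilon/(t-1))v}m^{O(1)}$;
\item $(t-1)$-Orthogonal Vectors can be solved in time $N^{t-1-\varepsilon}d^{O(1)}$.
\end{itemize}
\end{theorem}

The class {\sf XNLP} consists of the problems with parameter $k$ that can be solved nondeterministically in time $f(k)n^{O(1)}$ and space $f(k)\log n$, for some computable $f$. Hardness is defined by parameterized reductions using space $f(k)+O(\log n)$, and implies ${\sf W}[i]$-hardness for every $i$~\cite{BGNS}.

\begin{theorem}\label{thm:xnlp}
Restricted to OTPs, \draft{} is {\sf XNLP}-hard parameterized by the number of tasks, even with efficiencies written in unary. With an unbounded number of tasks and efficiencies written in binary, it is {\sf NP}-hard.
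\end{theorem}

Both theorems come from the following reduction, which uses just one more task than the dimension of the path.

\begin{lemma}\label{lem:main}
Every instance of \rpath{} can be turned into an equivalent instance of \draft{} with $p+1$ tasks and $n=O(p^4(p+C)L)$ OTPs, whose efficiencies are $O(16^pp^6(p+C)^2Wn)$. The threshold and each efficiency are computed with $O(p)$ arithmetic operations from $p,C,L,W$, the index of the agent and at most one entry of the input vectors.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Let $p=t-1$. Lemmas~\ref{lem:formula} and~\ref{lem:main} reduce \tuple{} to \draft{} with $t$ tasks. The running time, the number of agents and the efficiencies are all at most $Nm^{O(1)}$. Adding zero agents if necessary, we make the number of agents at least the largest efficiency. The assumed algorithm then solves \tuple{} in time $N^{p-\varepsilon}m^{O(1)}$.

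For satisfiability, we use the split-and-list argument of Williams~\cite{Williams}: split the variables into $p$ nearly equal blocks and list all assignments of each, with $N=2^{\lceil v/p\rceil}$. For orthogonal vectors, we use the formula $\bigwedge_{c=1}^{d}\bigvee_{i=1}^{p}\neg z_{i,c}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:xnlp}]
Bodlaender and Mallem~\cite[Theorem~2]{BM}, strengthening~\cite{vanBevern}, proved that \shuffle{} is {\sf XNLP}-complete parameterized by $p$. Apply Lemmas~\ref{lem:shuffle} and~\ref{lem:main}. All numbers in the construction have $O(p+\log|\omega|)$ bits, so the instance can be written out, even in unary, using space $O(p+\log|\omega|)$.

For the second statement, view a satisfiability instance as an instance of \tuple{} with one variable per block and $N=2$. With binary efficiencies, Lemmas~\ref{lem:formula} and~\ref{lem:main} give a polynomial-time reduction.
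\end{proof}

The rest of this section proves Lemma~\ref{lem:main}.

\subsection*{Overview of the construction}

After a forced opening, Alice owns $p$ stacks, the \emph{registers}, and Bob owns the last one, the \emph{clock}. While both players push, the registers trace a monotone path chosen by Alice, and the clock counts its length.

Bob can steer the registers to any point ahead of them, by closing each one when it reaches the desired position. This lets him exhibit a violated constraint, which we encode as a \emph{trap}. However, he could equally steer towards a distant trap that Alice never meant to approach. She must therefore be able to end the game in her favour after Bob starts closing registers, but not while they are all open. We achieve this with periodic efficiencies. Each closing shifts the clock relative to the registers, and this shift lets Alice reach a \emph{peak} of a register together with an \emph{exit} of the clock.

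\subsection*{Traps}

We first replace the vector constraints with scalar ones. Let
\[
q=p(2p+C+1),\qquad \Lambda=pW+1.
\]
Number the resources from $2p+1$ to $2p+C$, and write $w_i(j,\rho)$ and $\theta(T,\rho)$ for the entries of resource $\rho$. These entries are taken to be $0$ for all other $\rho$, and $w_i(j,\rho)=0$ for $j>L$. Define $g_1,\dots,g_p,h:\N\to\N$ by
\begin{align*}
g_i(qj+\rho)&=\Lambda(q-\rho)^2+w_i(j,\rho) &&(j\geq 0,\ \ 0\leq\rho<q),\\
h(qT+p\rho)&=\Lambda p(q-\rho)^2+\theta(T,\rho) &&(0\leq T\leq L,\ \ 0\leq\rho<q/p),
\end{align*}
and let $h$ vanish elsewhere. A point $u\in\N^p$ is a \emph{trap} if $\sum_i g_i(u_i)<h(|u|)$.

\begin{claim}\label{claim:traps}
Let $T\in\interval{0}{L}$ and $u\in\N^p$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $|u|<q(T+1)$ and $u\geq qX$ for some valid $X$ with $|X|=T$, then $u$ is not a trap.
\item If $|u|=qT+2p$, then $X=\lfloor u/q\rfloor$ is a valid point with $|X|=T$, or there is a trap $u^*\geq u$ with $|u^*|<q(T+1)$.
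\end{enumerate}
\end{claim}

\begin{proof}
(a) Write $u=qX+r$, so that $r\in\N^p$ and $|r|<q$. If $p$ does not divide $|r|$, then $h(|u|)=0$. Otherwise, $|r|=p\rho$ for some integer $\rho$, and
\[
\sum_i g_i(u_i)-h(|u|)=\Lambda\sum_i(r_i-\rho)^2+\sum_i w_i(X_i,r_i)-\theta(T,\rho).
\]
If $r\neq\rho\one$, this is positive because $\Lambda>\theta(T,\rho)$. If $r=\rho\one$, it is nonnegative because $X$ is valid.

(b) Write $u=qX+r$ with $0\leq r_i<q$. As $|r|\equiv 2p\pmod q$, either $|r|\geq q$ or $|r|=2p$. In the first case, using $(q-r_i)^2\leq q(q-r_i)$ and $q\geq 4p$, we get
\[
\sum_i g_i(u_i)<\Lambda(pq^2-q^2+1)\leq\Lambda p(q-2)^2=h(|u|),
\]
so we can take $u^*=u$. In the second case, $|X|=T$. If $X$ violates the constraint of resource $\rho$, then $u^*=qX+\rho\one$ is a trap. We have $u^*\geq u$ since $\rho>2p$, and $|u^*|=qT+p\rho<q(T+1)$.
\end{proof}

\subsection*{Registers and clock}

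Set
\begin{gather*}
P=p^2,\qquad Y=Pq(L+1),\qquad Z=Y+p+1,\\
D=\Lambda(pq^2+1),\qquad H=pD+1,\qquad M=pH+1.
\end{gather*}
All values of $g_i$ and $h$ lie in $\interval{0}{D}$.

For $i\in\interval{1}{p}$, task $i$ is a register. It has one agent of efficiency
$e_i(z)=M(Z+1-z)-a_i(z)$ for each $z\in\interval{0}{Z}$, where
\[
a_i(z)=\begin{cases}
H & \text{if } z\equiv 0\pmod P \quad\text{($z$ is a \emph{peak})},\\
g_i((z-2)/P) & \text{if } z\equiv 2\pmod P \quad\text{($z$ is a \emph{valley})},\\
D & \text{otherwise.}
\end{cases}
\]
These efficiencies are positive and decreasing in $z$, since $0\leq a_i(z)\leq H<M$.

Task $0$ is the clock. For $y\in\interval{0}{Y}$, let $e_0(y)=M(Y+1-y)-b(y)$, where
\[
b(y)=\begin{cases}
H & \text{if } (y\bmod Pq)\in\interval{1}{p-1} \quad\text{($y$ is an \emph{exit})},\\
M+h((y-p)/P) & \text{if } y\equiv p\pmod P,\\
M & \text{otherwise.}
\end{cases}
\]
The first two cases are disjoint, as their residues modulo $P$ differ. We have $e_0(Y)=0$ and $e_0(y)-e_0(y+1)\geq M+H-(M+D)>0$. The clock has one agent of efficiency $e_0(y)$ for each $y\in\interval{0}{Y-1}$.

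\subsection*{Setup gadget}

As in the setup gadget of~\cite{GOS}, geometrically decreasing efficiencies force the opening. Let $S=(p+1)M(Z+1)$, which bounds the value of any team made of the agents above. For $k\in\interval{1}{2p}$, add an agent of efficiency $E_k=4^{2p+1-k}S$. It belongs to task $(k+1)/2$ if $k$ is odd, and to task $0$ if $k$ is even.

It is optimal for the players to pick these agents in order. Indeed, suppose that the first $k-1$ have been picked in order, and let $\Delta$ be the current lead of the next player. The free agents other than the $k$-th one can increase the value of a team by at most $R=S+\sum_{l>k}E_l<E_k/3$. By taking the $k$-th agent, the next player secures a final lead of at least $\Delta-R$. After any other move, the opponent can take it. As the opponent has no agent of that task yet, the final lead is then at most $\Delta+R-E_k<\Delta-R$.

After these $2p$ moves, Alice owns the registers, Bob owns the clock, and Alice is next. Her lead is $K=E_1+E_3+\dots+E_{2p-1}-E_2$. We set
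\[
s=K-pM(Z+1)+M(Y+p),
\]
and say that Alice \emph{wins} a play if its score is at least $s$. Otherwise, Bob wins. There are $n=2p+Y+p(Z+1)$ agents, the largest efficiency is $16^pS=O(16^pMn)$, and $M=O(p^6(p+C)^2W)$. This gives the bounds of Lemma~\ref{lem:main}.

\subsection*{Score of a play}

From here on, we only count the moves made after the setup. The \emph{position} $x_i$ of register $i$ is the number of times it has been pushed, and the position $y$ of the clock is defined likewise. Bob makes at most $Y+p$ moves, so Alice makes at most $Z$ and never empties a register. Every register is thus eventually closed by Bob.

Consider a turn of Alice at which she has not yet closed the clock, and let $j$ be the number of closed registers. Both players have made equally many moves, so
\begin{equation}\label{eq:lag}
y=|x|-j.
\end{equation}
We say that Alice \emph{stops early} if she closes the clock while some register is open.

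\begin{claim}\label{claim:score}
Let $x$ and $y$ be the final positions of a play.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If Alice stops early, she wins if and only if $y$ is an exit and some $x_i$ is a peak.
\item Otherwise, she loses if and only if $x=Pu+2\cdot\one$ for some trap $u$. In particular, she wins if $y=Y$.
\end{enumerate}
\end{claim}

\begin{proof}
The score is $K+e_0(y)-\sum_i e_i(x_i)$. This also holds if Bob empties the clock, because $e_0(Y)=0$. The score minus $s$ is therefore
\begin{equation}\label{eq:score}
M(|x|+1-y-p)+\sum_i a_i(x_i)-b(y).
\end{equation}

(a) Bob makes the last move, so counting moves gives $|x|+1=y+p$. Alice wins if and only if $\sum_i a_i(x_i)\geq b(y)$. This sum is at most $pH<M$, so she needs $y$ to be an exit. Since $pD<H$, the sum reaches $H$ exactly when some $x_i$ is a peak.

(b) When Bob closes the last register, Alice has only pushed, so $|x|=y+p$. She then closes the clock unless it is empty, and no position changes. Expression~\eqref{eq:score} equals $\sum_i a_i(x_i)-(b(y)-M)$, where $b(y)-M\leq D$. If some $x_i$ is not a valley, then $a_i(x_i)\geq D$ and Alice wins. Otherwise, $x=Pu+2\cdot\one$ for some $u\in\N^p$. Then $y=P|u|+p$, which differs from $Y$, and~\eqref{eq:score} equals $\sum_i g_i(u_i)-h(|u|)$.
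\end{proof}

\subsection*{Proof of sufficiency}

Let $X^0,\dots,X^L$ be a solution, and let $X^{L+1}=X^L+(1,0,\dots,0)$. We describe a winning strategy for Alice.

If, before she has closed the clock, Bob empties it or closes a register outside a valley, then she pushes registers for as long as one is open. She wins by Claim~\ref{claim:score}(b). We may therefore assume that neither event occurs.

While Bob pushes the clock, Alice moves $x$ through the points $PqX^0$, $PqX^1$, \dots, $PqX^{L+1}$. She goes from each point to the next by pushing a single register $Pq$ times, the others remaining on peaks. Since Bob does not empty the clock, he closes a register during his first $Y$ turns, and he does so in a valley. It must be the register that Alice is pushing, and $x$ lies strictly between $PqX^T$ and $PqX^{T+1}$ for some $T\leq L$. Write $u=\lfloor x/P\rfloor$, updated as the play goes on. At this moment,
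\begin{equation}\label{eq:window}
u\geq qX^T\qquad\text{and}\qquad |u|<q(T+1).
\end{equation}

Call a turn of Alice a \emph{rest} if some register is open and all open registers are on peaks. Since $p\geq 2$, her next turn is a rest. At each rest, she acts as follows.
\begin{itemize}[noitemsep]
\item If $|u|=q(T+1)$, she closes the clock.
\item Otherwise, she chooses an open register and pushes it until it reaches its next peak or Bob closes it.
\end{itemize}
In the second case, Bob closes no other register in the meantime, as the other open ones are on peaks. If he closes the chosen register, then $u$ is unchanged. If it reaches its next peak, then $|u|$ increases by $1$. Either way, Alice's next turn is a rest unless all registers are closed. There are thus two possible outcomes.
\begin{itemize}
\item Bob closes the last register while~\eqref{eq:window} still holds. Then $x=Pu+2\cdot\one$, and $u$ is not a trap by Claim~\ref{claim:traps}(a). Alice wins by Claim~\ref{claim:score}(b).
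\item Alice closes the clock at a rest with $|u|=q(T+1)$ and with $j\in\interval{1}{p-1}$ closed registers. These are in valleys and the others are on peaks, so $|x|=Pq(T+1)+2j$. By~\eqref{eq:lag}, $y=Pq(T+1)+j$, which is an exit. Bob's next move must close a register on a peak, so Alice wins by Claim~\ref{claim:score}(a).
\end{itemize}

\subsection*{Proof of necessity}

Suppose that there is no solution. We describe a winning strategy for Bob. This time, write $u=\lfloor x/P\rfloor+\one$, so that $x_i<Pu_i$ for all $i$. Initially $|u|=p$, and each push of Alice increases $|u|$ by at most $1$.

Bob begins by pushing the clock. For each $T\in\interval{0}{L}$, on his first turn with $|u|=qT+2p$, he checks whether there is a trap $u^*\geq u$ with $|u^*|<q(T+1)$. If there is one, he \emph{attacks} it as described below. Up to the last of these checks, we have $y\leq|x|<P(qL+2p)<Y$, so the clock does not run out. If all $L+1$ checks took place without an attack, then by Claim~\ref{claim:traps}(b) the successive points $\lfloor u/q\rfloor$ would form a solution. Hence one of the following two cases occurs.

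\medskip

\emph{Case 1: Alice closes the clock before any attack.} All registers are open, so $y=|x|$ by~\eqref{eq:lag}. By Claim~\ref{claim:score}(a), we may assume that $y$ is an exit, and Bob only has to avoid closing a register on a peak.

Let $d_i=(-x_i)\bmod P$ be the number of pushes that register $i$ needs to be on a peak. We have $\sum_i d_i\equiv-y\pmod P$ and $(y\bmod P)\in\interval{1}{p-1}$, so
\[
\sum_i d_i\geq P-(p-1)>p(p-1).
\]
Hence $d_k\geq p$ for some $k$. Alice has only $p-1$ moves left, so register $k$ never reaches a peak.

Bob closes a register other than $k$ that is off a peak, for as long as there is one. On his first turn where there is none, he closes register $k$. All remaining open registers are then on peaks. From then on, each push takes a register off its peak, and Bob closes that register at once. No register ends on a peak, so Bob wins.

\medskip

\emph{Case 2: Bob attacks a trap $u^*$ at check $T$.} At this moment, $x_i<Pu_i^*$ for all $i$. Bob closes register $i$ as soon as it reaches position $Pu_i^*+2$, and pushes the clock on all other turns. Alice moves one register at a time, so no register passes its target. Since $2p\leq P$, we always have
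\[
|x|\leq P|u^*|+2p\leq Pq(T+1)\leq Y.
\]
As long as Alice has not closed the clock, we have $y<|x|$ on Bob's turns, so he can push it whenever his strategy requires.

The first move of the attack is a push, after which $y=|x|\geq P(|u|-p)=P(qT+p)$. From then on,
\[
PqT+p\leq y\leq Pq(T+1),
\]
and this interval contains no exit. If Alice stops early, she loses by Claim~\ref{claim:score}(a). Otherwise, the registers end at $Pu^*+2\cdot\one$, and she loses by Claim~\ref{claim:score}(b). This completes the proof of Lemma~\ref{lem:main}.\qed

\section{A matching algorithm for OTPs}\label{section4}

The dynamic program of~\cite[Theorem~13]{GOS} keeps one counter per task. We observe that one of these counters is always redundant. For $t=2$, this recovers the linear bound of~\cite[Theorem~12]{GOS}.

\begin{theorem}\label{thm:algo}
For every fixed $t\geq 2$, the optimal score of an instance with $t$ tasks and $n$ OTPs can be computed with $O(n^{t-1})$ arithmetic operations once the stacks are sorted. For $t\geq 3$, this bound includes the sorting.
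\end{theorem}

\begin{proof}
By Lemma~\ref{lem:regular}, we only consider regular moves. A \emph{state} records the next player and whether each stack is new, open or finished. For an open stack, it also records the owner and the number of agents taken from it.

The state determines the available moves, the states they lead to, and their effect on the score. Indeed, picking from a new stack or closing an open one earns the mover the top efficiency, while a push earns nothing. Let the value of a state be the optimal \emph{future change} in the score. It is $0$ if all stacks are finished. Otherwise, it is the maximum (for Alice) or the minimum (for Bob), over at most $t$ moves, of the effect of the move plus the value of the next state.

At most $4t(2n+2)^{t-1}$ states have a stack that is new or finished. In any other reachable state, all stacks are open, so every agent picked so far was taken by the owner of its stack. The counters of Alice's stacks and those of Bob's stacks then have sums that differ by $0$ or $1$, according to who is next. The last counter is thus determined by the rest of the state.

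The reachable states can therefore be indexed in arrays of total size $O(n^{t-1})$. A memoized recursion from the initial state evaluates each of them with a constant number of operations.
\end{proof}

\section{Conclusion}\label{section5}

For OTPs and every fixed $t\geq 3$, the draft game can be solved with $O(n^{t-1})$ operations. The exponent is optimal unless formula satisfiability admits an exponential saving over exhaustive search. Moreover, the {\sf XP} algorithm of~\cite{GOS} cannot be made fixed-parameter tractable unless every problem in {\sf XNLP} is.

Two questions remain. In our reduction, Bob only verifies a path chosen by Alice, which is why we obtain hardness for a nondeterministic class. Giving him several stacks might simulate alternation, and we do not know the exact parameterized class of the problem. Also, our reduction relies on score differences that are tiny compared with the largest efficiency $E$. It does not exclude a fixed-parameter algorithm that approximates the optimal score within $\varepsilon E$, for every fixed $\varepsilon>0$.

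\end{document}
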